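# One Extra Neuron Connects the Minima: A Short Proof by Deleting a Neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

Şimşek et al. (2021) proved that the expansions of an irreducible two-layer network of width $r$ to width $m$ form a union of $T(r,m)$ affine subspaces, and that this union is connected whenever $m>r$. Existing proofs of connectivity use a spare neuron to exchange two others and then compose such exchanges. We give a shorter proof that exchanges no neurons. The union is covered by $m$ pairwise intersecting sets, and deleting one neuron reduces the connectivity of each set to the case $(r-1,m-1)$. Indexing the subspaces by set partitions gives their number, their dimensions and the absence of inclusions among them. We also recover the consequences for global minima, for the scaling with width, and for deep networks.

## 1. Introduction

Permuting the hidden neurons of an artificial neural network (ANN) does not change its output. A zero-loss network of minimal width $r^*$ therefore comes with $r^*!$ copies. Şimşek et al. (2021) showed that a single additional neuron joins these copies into a connected union of affine subspaces, which they described exactly. This structure theorem, their Theorem 3.1, underlies their results on global minima. Our aim is to prove all of it as simply as possible, without using any of their lemmas.

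### 1.1 Main Contributions

1. We prove connectivity by a short induction on $r$. The inductive step uses one kind of line segment, along which only outgoing weights change. It needs no normal form, no exchange of neurons and no factorization of permutations.
2. We obtain the rest of the structure theorem by writing each subspace as a product of an incoming and an outgoing factor. In particular, comparing the factors shows that no subspace contains another, a point left implicit in the original proof.
3. For completeness, we derive the description of all zero-loss points, both scaling regimes and the multi-layer statement. In the vastly overparameterized regime we obtain an explicit width threshold.

The whole proof of the structure theorem is in Section 2. The Appendix concerns only item 3.

### 1.2 Related Work

The proof of Şimşek et al. (2021, Appendix B.2) starts with $m=r+1$. It exchanges a silent neuron with an active one along three segments and factors an arbitrary permutation into such exchanges. A separate induction then treats larger $m$.

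The closest later proof we know is that of Farrugia-Roberts (2023, Theorem 6.1), for tanh networks. It avoids the induction on $m$ by reducing to a canonical form. It then sorts the neurons by transpositions, each using up to nine segments. Kim et al. (2025) also swap neurons through a spare position, for regularized ReLU networks. Of these constructions we keep only the redistribution of outgoing weight among duplicate neurons, which goes back to Fukumizu & Amari (2000).

Our bookkeeping has several precedents. Partitions of the neurons index the pieces of such sets in Farrugia-Roberts (2023) and Zhang et al. (2023). Summing the outgoing weights at each incoming weight is the usual representation of a network by a measure (e.g. Chizat & Bach, 2018), and Theiss et al. (2026) characterize symmetry orbits by sums of this kind. Our induction resembles the recursive decomposition of arrangement graphs by fixing one coordinate (Day & Tripathi, 1992). We have not seen it applied to expansion manifolds. The facts about surjections and Stirling numbers used below are classical.

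**Notation.** Let $[m]=\{1,\dots,m\}$, and let $|P|$ be the number of blocks of a partition $P$. Blocks are nonempty. Throughout, *connected* has the strong meaning that any two points of the set are joined by finitely many line segments inside the set.

## 2. Foundations: The Expansion Manifold of a 2-Layer ANN

An $m$-neuron point $\theta=(w_i,a_i)_{i\in[m]}$ has incoming weights $w_i\in\mathbb R^{d_{\rm in}}$ and outgoing weights $a_i\in\mathbb R^{d_{\rm out}}$. It computes
$$f(x\mid\theta)=\sum_{i=1}^m a_i\,\sigma(w_i\cdot x)=\sum_v\nu_\theta(v)\,\sigma(v\cdot x),\qquad\text{where}\quad \nu_\theta(v):=\sum_{i:\,w_i=v}a_i .$$
Fix an *irreducible* point $\theta^r=(w_t^*,a_t^*)_{t\in[r]}$, meaning that the $w_t^*$ are distinct and the $a_t^*$ are nonzero. We allow $r=0$.

**Definition 2.1.** A *marked partition* $P$ is a partition of $[m]$ in which $r$ distinct blocks are labelled $K_1,\dots,K_r$. Set $V_P=I_P\times O_P$, where

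- $I_P$ consists of the $(w_i)$ that are constant on every block and equal $w_t^*$ on $K_t$;
- $O_P$ consists of the $(a_i)$ that sum to $a_t^*$ on $K_t$ and to $0$ on every unmarked block.

The *expansion manifold* is $\Theta_{r\to m}(\theta^r)=\bigcup_P V_P$.

This restates Definitions 3.2 and 3.3 of Şimşek et al. Their subspace $\Gamma_s$ is $V_P$ for the partition into consecutive intervals of lengths $s$, and permuting neurons gives all other $P$.

We will use the identity
$$\Theta_{r\to m}(\theta^r)=\{\theta:\nu_\theta=\nu_{\theta^r}\}.\tag{1}$$
For "$\subseteq$", add up the outgoing weights block by block. For "$\supseteq$", group the neurons by incoming weight and mark the group at $w_t^*$ as $K_t$. This group is nonempty because $a_t^*\ne0$.

**Theorem 2.1** (Şimşek et al., 2021, Theorem 3.1). *Let $m\ge r$.*

1. *Each $V_P$ is an affine subspace of dimension at least $\min(d_{\rm in},d_{\rm out})(m-r)$.*
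2. *If $P\neq Q$, then $V_P\not\subseteq V_Q$.*
3. *The number of these subspaces is*
$$T(r,m)=\sum_{j=0}^{m-r}\ \sum_{\substack{k_1+\dots+k_r+b_1+\dots+b_j=m\\ k_t\ge1,\ \ 1\le b_1\le\dots\le b_j}}\binom{m}{k_1,\dots,k_r,b_1,\dots,b_j}\frac1{c_1!\cdots c_{m-r}!},$$
*where $c_i$ counts the $b$'s equal to $i$.*
4. *If $m>r$, then $\Theta_{r\to m}(\theta^r)$ is connected.*

*Proof.* **Dimension.** If $P$ has $j$ unmarked blocks, then $\dim I_P=j\,d_{\rm in}$ and $\dim O_P=(m-|P|)\,d_{\rm out}=(m-r-j)\,d_{\rm out}$. Add the two.

**No inclusions.** Suppose $V_P\subseteq V_Q$. Choose $w\in I_P$ with different values on different blocks. Since $w\in I_Q$, the partition $Q$ refines $P$. But $\dim O_P\le\dim O_Q$ gives $|Q|\le|P|$, so the blocks coincide. So do the marks, because in both partitions $K_t$ is the block where $w$ equals $w_t^*$.

**Number.** By part 2, we must count marked partitions. For given block sizes, the multinomial coefficient counts ordered lists of blocks. Each marked partition is listed $c_1!\cdots c_{m-r}!$ times, once for each way to order its unmarked blocks of equal size.

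**Connectivity.** We induct on $r$. For $r=0$, every $V_P$ is a linear subspace, so every point is joined to the origin. For $r\ge1$ and $i\in[m]$, let
$$Y_i=\{\theta\in\Theta_{r\to m}(\theta^r):\ w_i=w_r^*\}.$$
These sets cover $\Theta_{r\to m}(\theta^r)$, so two observations finish the proof.

*Each $Y_i$ is connected.* Given $\theta\in Y_i$, linearly transfer to neuron $i$ the outgoing weights of all other neurons whose incoming weight is $w_r^*$. This leaves $\nu_\theta$ unchanged. It is thus a segment in $Y_i$, ending in the set
$$X_i=\{\theta\in Y_i:\ a_i=a_r^*\}.$$
By (1), deleting neuron $i$ is an affine bijection from $X_i$ onto $\Theta_{r-1\to m-1}(\theta^{r-1})$, where $\theta^{r-1}=(w_t^*,a_t^*)_{t<r}$. So $X_i$ is connected by induction, and hence so is $Y_i$.

*Any two sets $Y_i,Y_k$ with $i\ne k$ meet.* Set neurons $i$ and $k$ both to $(w_r^*,a_r^*/2)$. There remain $m-2\ge r-1$ positions. Fill $r-1$ of them with $\theta^{r-1}$ and the rest with zeros. By (1), the result lies in $Y_i\cap Y_k$. ∎

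**Remark 2.1.** The original formula for $T$ does not display the condition $b_1\le\dots\le b_j$. It must be read with this convention to agree with the closed form in Proposition 4.5 of that paper. For example, both then give $T(1,4)=37$, whereas summing over all orders of the $b$'s gives $49$.

## 3. Consequences for Overparameterized Landscapes

We now apply Theorem 2.1 to global minima (Subsection 3.1), count the symmetry-induced critical subspaces (Subsection 3.2), and compare the two counts (Subsection 3.3). The proofs are in the Appendix.

Let $\sigma$ be $C^1$. Let $c(\hat y,y)\ge0$ be $C^1$ in $\hat y$ and vanish exactly when $\hat y=y$. The training loss is $L^m(\theta)=\frac1N\sum_{n=1}^N c(f(x_n\mid\theta),y_n)$.

### 3.1 Global minima

Let $\theta_*$ have zero loss and the least possible width $r^*\ge1$. It is irreducible, since otherwise a neuron could be merged or dropped. By (1) and Theorem 2.1, for $m>r^*$ the set $\Theta_{r^*\to m}(\theta_*)$ is a connected union of $T(r^*,m)$ affine subspaces of global minima.

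The same holds for the population loss $L_\mu^m(\theta)=\int c(f(x\mid\theta),f^*(x))\,\mu(dx)$, where $\mu$ has support $\mathbb R^{d_{\rm in}}$. For this loss there is a converse.

**Theorem 3.1** (Şimşek et al., Theorem 4.2). *Let $\sigma$ be smooth, with $\sigma(0)\ne0$ and with nonzero derivatives at $0$ of infinitely many even and infinitely many odd orders. If $\theta_*$ is irreducible and $L^{r^*}_\mu(\theta_*)=0$, then every zero of $L^m_\mu$ lies in $\Theta_{r^*\to m}(\theta_*)$.*

### 3.2 Critical subspaces

Let $G(r,m)$ be the number of surjections $\tau:[m]\to[r]$, for $1\le r\le m$. Given an irreducible critical point $\theta^r$ of $L^r$, its *symmetry-induced critical subspaces* are
$$\overline V_\tau=\Big\{\big(w^*_{\tau(i)},\,\beta_i a^*_{\tau(i)}\big)_{i\in[m]}:\ \sum_{i\in\tau^{-1}(t)}\beta_i=1\ \text{ for all }t\in[r]\Big\}.$$

**Proposition 3.2** (Şimşek et al., Proposition 4.3). *The $\overline V_\tau$ are $G(r,m)$ pairwise disjoint affine subspaces of dimension $m-r$, and $\nabla L^m$ vanishes on them.*

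### 3.3 Comparing the two counts as the width grows

**Proposition 3.3** (Şimşek et al., Proposition 4.5 and Lemma 4.6). *With $g(u)=\sum_{j=1}^uG(j,u)/j!$, we have*
$$G(r,m)=\sum_{i=1}^r(-1)^{r-i}\binom ri i^m,\qquad T(r,m)=G(r,m)+\sum_{u=1}^{m-r}\binom mu G(r,m-u)\,g(u).$$
*For fixed $r\ge1$ and $k\ge0$, as $m\to\infty$,*
$$G(r,m)\sim r^m,\qquad G(m-k,m)\sim T(m-k,m)\sim\frac{m^k\,m!}{2^k\,k!}.$$

**Theorem 3.4** (cf. Şimşek et al., Section 4.3).

- **Mild overparameterization.** *For fixed $h,k$ and $r^*\to\infty$,*
$$\frac{G(r^*-k,\,r^*+h)}{T(r^*,\,r^*+h)}\sim\frac{(r^*)^k}{2^k(h+1)\cdots(h+k)}.$$
- **Vast overparameterization.** *Suppose that for each $k\in[r^*-1]$, width $r^*-k$ has $n_k\le\binom{r^*-1}{k-1}$ irreducible critical points up to permutation. Then for every $m\ge(r^*+1)\ln(r^*+2)$,*
$$\frac{\sum_{k=1}^{r^*-1}n_k\,G(r^*-k,m)}{T(r^*,m)}\le\Big(\frac{r^*-1}{r^*}\Big)^m .$$

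The second bound was originally stated for $m\gg r^*$, without a threshold.

## 4. Multi-Layer ANNs

Consider the network $W^{(L)}\sigma(W^{(L-1)}\cdots\sigma(W^{(1)}x))$. The neurons of hidden layer $\ell$ have the rows of $W^{(\ell)}$ as incoming weights and the columns of $W^{(\ell+1)}$ as outgoing weights. Start from a point with hidden widths $r_1,\dots,r_{L-1}$ at which every hidden layer is irreducible.

Following Şimşek et al., we expand the layers from last to first. Let $E_L$ consist of the starting point. Let $E_\ell$ be the union, over $\phi\in E_{\ell+1}$, of the expansion manifolds of layer $\ell$ of $\phi$ to width $m_\ell$. That layer is still irreducible, because $W^{(\ell)}$ is untouched and $W^{(\ell+1)}$ retains all its original rows. The multi-layer expansion manifold is $E_1$, and all its points compute the same function.

**Corollary 4.1.** *If $m_\ell>r_\ell$ for every $\ell$, then $E_1$ is connected. It is a union of $\prod_{\ell=1}^{L-1}T(r_\ell,m_\ell)$ distinct affine subspaces.*

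## 5. Conclusion & Discussion

The expansion manifold is connected because fixing one neuron leaves a smaller expansion manifold with the same surplus $m-r$. The surplus is needed at only one place: it lets two positions share a neuron, so that the sets $Y_i$ overlap.

The theorem puts no bound on the number of segments, and our recursion does not economize on them. The exchange constructions remain preferable when short paths are wanted, as in the seven-segment bound of Farrugia-Roberts (2023) for $m\ge2r$.

## Appendix A. Proofs of the Consequences

Subsections A.1 and A.2 condense arguments of Şimşek et al. (for A.1, see also Zhang et al., 2023). Subsection A.3 replaces their finite differences and multinomial expansions by direct counting. Subsection A.4 treats deep networks.

### A.1 All zero-loss points

*Proof of Theorem 3.1.* Let $L_\mu^m(\theta)=0$. The continuous functions $f(\cdot\mid\theta)$ and $f(\cdot\mid\theta_*)$ agree $\mu$-almost everywhere, hence everywhere. So $\delta=\nu_\theta-\nu_{\theta_*}$ satisfies $\sum_v\delta(v)\sigma(v\cdot x)=0$ for all $x$. By (1), it suffices to show that $\delta=0$.

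Suppose that the finite support $Z$ of $\delta$ is nonempty. By avoiding finitely many hyperplanes, choose $x$ so that the numbers $\lambda_v=v\cdot x$, $v\in Z$, are distinct. Then
$$\sum_{v\in Z}\delta(v)\,\sigma(s\lambda_v)=0\qquad\text{for all }s\in\mathbb R .$$
Let $R=\max_{v\in Z}|\lambda_v|$. If $R=0$, then $Z$ is a single point, which contradicts $\sigma(0)\ne0$. Otherwise, differentiating $n$ times at $s=0$ gives
$$\sum_{v\in Z}\delta(v)(\lambda_v/R)^n=0\qquad\text{whenever }\sigma^{(n)}(0)\neq0 .$$
Let $\delta_\pm$ be the coefficient $\delta(v)$ with $\lambda_v=\pm R$, or zero if there is no such $v$. Letting $n\to\infty$ through even and through odd values gives $\delta_++\delta_-=0$ and $\delta_+-\delta_-=0$. Both coefficients vanish, contradicting the choice of $R$. ∎

### A.2 Critical subspaces

*Proof of Proposition 3.2.* Different surjections give different incoming weights, so the subspaces are disjoint. Since each $a_t^*\neq0$, the $\beta_i$ parametrize $\overline V_\tau$ injectively. They satisfy $r$ independent affine constraints, so the dimension is $m-r$.

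With $e_n=\nabla_{\hat y}c(f(x_n\mid\theta),y_n)$, we have
$$\nabla_{a_i}L^m=\frac1N\sum_n\sigma(w_i\cdot x_n)\,e_n,\qquad \nabla_{w_i}L^m=\frac1N\sum_n(a_i\cdot e_n)\,\sigma'(w_i\cdot x_n)\,x_n .$$
On $\overline V_\tau$ the $e_n$ are the same as at $\theta^r$. The two gradients therefore equal $\nabla_{a_{\tau(i)}}L^r(\theta^r)=0$ and $\beta_i\nabla_{w_{\tau(i)}}L^r(\theta^r)=0$. ∎

### A.3 Counting

*Proof of Proposition 3.3.* The formula for $G$ is inclusion–exclusion over the omitted values. The number of partitions of $[u]$ into $j$ blocks is $S(u,j)=G(j,u)/j!$, so $g(u)$ counts all partitions of $[u]$. To build a marked partition, choose the $u$ indices in unmarked blocks, partition them, and map the remaining indices onto $[r]$. This gives the formula for $T$.

A union bound over the omitted value gives
$$r^m-r(r-1)^m\le G(r,m)\le r^m,\tag{2}$$
so $G(r,m)\sim r^m$. Next, for $m\ge2k$,
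$$\frac{m(m-1)\cdots(m-2k+1)}{2^k\,k!}\ \le\ S(m,m-k)\ \le\ \binom{\binom m2}{k}\ \le\ \frac{m^{2k}}{2^k\,k!}.\tag{3}$$
The lower bound counts partitions into $k$ pairs and $m-2k$ singletons. For the upper bound, join consecutive elements of each block. The resulting graph has $k$ edges and determines the partition. Thus $S(m,m-k)\sim m^{2k}/(2^kk!)$.

Choosing the partition first and the marks second, we get
$$T(m-k,m)=(m-k)!\sum_{j=0}^k\binom{m-k+j}{j}S(m,m-k+j).$$
The contribution of $j=0$ is $G(m-k,m)$. By (3), the $j$-th summand is $O(m^{2k-j})$, so $j=0$ dominates. It remains to use $(m-k)!\sim m!/m^k$. ∎

*Proof of Theorem 3.4.* Write $r=r^*$. For the mild regime, put $m=r+h$ and divide the asymptotic for $G(m-h-k,m)$ by that for $T(m-h,m)$.

For the vast regime, the numerator is at most
$$\sum_{\ell=1}^{r-1}\binom{r-1}{\ell}G(\ell,m)=(r-1)^m,$$
as one sees by sorting the maps $[m]\to[r-1]$ by their image. Marked partitions with exactly one unmarked block correspond to surjections onto $[r+1]$. Hence (2) gives
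$$T(r,m)\ge G(r+1,m)\ge r^m\big((1+1/r)^m-r-1\big)\ge r^m,$$
since $(1+1/r)^m\ge e^{m/(r+1)}\ge r+2$. ∎

### A.4 Multi-layer networks

*Proof of Corollary 4.1.* The set $E_L$ is a point. Suppose that $E_{\ell+1}$ is connected, and let $\iota$ be the linear map that pads layer $\ell$ with zero neurons. Then $\iota(E_{\ell+1})$ is a connected subset of $E_\ell$. For each $\phi\in E_{\ell+1}$, the expansion manifold of layer $\ell$ of $\phi$ is connected by Theorem 2.1 and contains $\iota(\phi)$. So $E_\ell$ is connected.

For the count, fix a marked partition $P_\ell$ for each hidden layer, and define $I_{P_\ell}$ using the original rows of $W^{(\ell)}$. Let $I_{P_L}$ stand for the set containing only the original $W^{(L)}$. The points produced by these choices are exactly those such that:

- $W^{(1)}\in I_{P_1}$;
- for $2\le\ell\le L$, the columns of $W^{(\ell)}$ sum to zero over each unmarked block of $P_{\ell-1}$, and the matrix of their sums over the marked blocks lies in $I_{P_\ell}$.

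These conditions define an affine subspace. As in the proof of Theorem 2.1, $I_P=I_Q$ forces $P$ and $Q$ to refine each other and to have the same marks, so $I_P$ determines $P$.

On our subspace, $W^{(1)}$ ranges over all of $I_{P_1}$, which determines $P_1$. Once $P_{\ell-1}$ is known, the matrix of marked column sums of $W^{(\ell)}$ ranges over all of $I_{P_\ell}$, which determines $P_\ell$. Hence the $\prod_\ell T(r_\ell,m_\ell)$ choices give distinct subspaces. ∎
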